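# Reading Causal Relations from a Pattern When Some Variables May Be Unmeasured

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern records the adjacencies and unshielded colliders among a set of measured variables. I ask which causal claims follow from the pattern alone when latent variables are allowed. If the pattern is that of some directed acyclic graph, I give exact polynomial-time criteria for "X may cause Y" and for "X must cause Y." For arbitrary patterns there are no such criteria unless P = NP, because a pattern can impose any propositional constraint on which of its arrows are causal. It is even NP-complete to decide whether a pattern comes from any causal structure.

## 1 Introduction

A causal analysis that assumes there are no latent common causes usually ends with a pattern. A reader who doubts the assumption will want to know which conclusions survive without it. Spirtes (1991) gave two sufficient conditions. If there is no semi-directed path from X to Y, then X does not cause Y. If there is an arrowhead into X, and a directed path from X to Y with no edge in a triangle, then X causes Y. He asked whether the second condition could be strengthened, and showed that dropping the restriction on triangles, as Pearl and Verma had proposed, makes it false.

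Later work turned to a richer input. With latent variables, the pattern does not determine the conditional independence relations (Spirtes and Richardson 1996). Given all of those relations, the rules of Zhang (2008) find every invariant edge mark, and Roumpelaki et al. (2016) and Mooij and Claassen (2020) read indirect causes from the result. Wang and Zhou (2026) showed that complete orientation becomes NP-hard when background knowledge is added. None of these results says exactly what the pattern by itself entails.

Theorems 1 and 2 answer that question for every pattern that can be explained without latent variables, which is the case in which the pattern gives no warning. Theorem 3 shows that the general problem is intractable, with no background knowledge and even at bounded degree. (In Wang and Zhou's setting, bounded degree and knowledge at a fixed number of vertices give a polynomial algorithm.) Theorem 4 carries most of these results over to the conservative PC algorithm, which may retain spurious edges. All proofs are in the Appendix.

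## 2 Results

Let G be a directed acyclic graph (DAG) whose vertices include a set **O** of measured variables. For distinct X and Y, X **causes** Y if G has a directed path from X to Y. I assume faithfulness and no selection bias, so that conditional independence is d-separation.

An **unshielded triple** (A,B,C) has B adjacent to A and C, with A and C distinct and not adjacent. In the **pattern of G over O**, two variables are adjacent if and only if no subset of **O** d-separates them. An unshielded triple (A,B,C) is a **collider**, and receives two arrowheads at B, if B is in no subset of **O** that d-separates A and C. Otherwise it is a **noncollider**. This is the construction of Verma and Pearl (1990), on which Spirtes's proofs rely. I omit the subsequent propagation of arrowheads, since it adds no information. I write A o→ B for an edge with an arrowhead at B.

G is an **explanation** of Π if Π is the pattern of G over **O**. An explanation with no latent variables is a **member** of Π, and Π is a **DAG pattern** if it has a member. In that case the **completed pattern** Π* (the CPDAG) directs exactly those edges on which all members agree. A path from X to Y is **semi-directed** if none of its edges has an arrowhead at the end nearer to X.

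The first result says that, for a DAG pattern, latent variables make no new cause possible.

**Theorem 1:** Let G be an explanation of a DAG pattern Π. Then Π has a member in which all the causal relations of G among **O** hold. Consequently X causes Y in some explanation if and only if Π* has a semi-directed path from X to Y.

When G has the same d-separations over **O** as a member, this follows from Proposition 2 of Zhang and Spirtes (2005). Here G need not be equivalent to any DAG over **O**.

Latent variables can, however, remove causes. Say that a set **K** **holds** a vertex V if there is an unshielded noncollider (X,V,Y), with Y in **K**, such that

(i) X is in **K**; or

(ii) X o→ V; or

(iii) there is an unshielded noncollider (X,W,Y) with W adjacent to V and X o→ W.

### Core Algorithm

A.) Given a variable Z, let **K** = **O**.

B.) While some V in **K** other than Z is not held by **K**, delete V from **K**.

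C.) Return **K**, the **core** of Z.

The algorithm takes polynomial time. A vertex held by a set is held by its supersets. Hence the core is the largest set that contains Z and holds all its other elements, whatever the order of deletion.

**Theorem 2:** Let Π be a DAG pattern and **K** the core of Z in Π*.

(a) Every variable in **K** other than Z causes Z in every explanation of Π.

(b) There is an explanation of Π in which no measured variable outside **K** causes Z.

The explanation in (b) is a suitable member of Π in which each edge entering **K** from outside has been replaced by a latent common cause.

The ingredients of the algorithm have precedents. Vertex elimination was used by Dor and Tarsi (1992). Clauses (i) and (ii) use the familiar fact that the middle of a noncollider causes one of its ends (see Claassen and Heskes 2011). Clause (iii) is a version of a background-knowledge rule of Venkateswaran and Perković (2024), listed as R11 by Wang and Zhou. What is new is that these clauses exhaust the causes that a DAG pattern entails.

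For example, let Π* consist of U → W ← V, W → Y and V → Y. The core of Y is {W,Y}, so the arrow V → Y cannot be trusted. Now add a variable X with edges X − V and X → W. Clause (iii) puts V in the core. Thus V must cause Y, although the edge lies in a triangle and nothing points into V.

## 3 Can These Criteria Be Extended?

Part (a) of Theorem 2 is true of any pattern, provided that the arrowheads used are correct (Lemma 4). Spirtes's condition is then a special case, since along his triangle-free path each vertex but the last is held by clause (ii). But the criterion is no longer exact.

**Theorem 3:** From any formula φ in conjunctive normal form, with variables v_1,…,v_n, one can construct in polynomial time a pattern Π_φ with directed edges S_i → T_i, and an arrowhead into each S_i, such that the following holds. Associate with each explanation the assignment in which v_i is true if and only if S_i causes T_i.

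(a) The assignments that arise are exactly those that satisfy φ.

(b) Two explanations have the same d-separations over **O** if and only if they have the same assignment.

Spirtes's counterexample showed that an arrow meeting Pearl and Verma's condition need not be causal. Taking φ = ¬v_1 gives such an arrow that is causal in no explanation, although explanations exist.

**Corollary 1:** The following hold even for patterns of bounded degree.

(a) Deciding whether a pattern has an explanation is NP-complete.

(b) Given an edge X → Z with an arrowhead into X, deciding whether X causes Z in every explanation is coNP-complete. So is deciding whether it does so in none. Both remain hard if one explanation is supplied.

(c) Counting the independence models over **O** that have a given pattern is #P-hard.

Thus, unless P = NP, no polynomial-time orientation rules can extract everything that a pattern entails. This applies to any extension of the IC* algorithm (Pearl 2000) that continues to work from the pattern alone.

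A second question concerns how the pattern is obtained. The PC algorithm conditions only on neighbors. With latent variables it can therefore keep an edge between variables that some other set d-separates (Spirtes, Glymour and Scheines 1993).

Consider its conservative version (Ramsey, Spirtes and Zhang 2006). The adjacency search ends with a graph H in which every nonadjacent pair is d-separated by some subset of **O**, and no adjacent pair is d-separated by neighbors of one of the two. For each unshielded triple (A,B,C) of H, the algorithm lists the sets of neighbors of A, and the sets of neighbors of C, that d-separate A and C. Say that it **returns Π** if every list is nonempty, B is always in all or in none of the listed sets, and Π is H with colliders at the triples of the latter kind.

**Theorem 4:** Read "explanation of Π" as "DAG on which conservative PC, run over **O**, returns Π." Then Theorem 1, Theorem 2(b), Theorem 3 and the hardness claims of Corollary 1 remain true. Theorem 2(a) remains true for the core computed without clause (iii).

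So when conservative PC returns a DAG pattern, the entailed causes of Z lie between the cores computed without and with clause (iii). Where those two differ, I do not have an exact criterion for this reading.

## 4 Appendix

Consider graphs with at most one edge, → or ↔, between two vertices. If A ↔ B, then A and B are **spouses**. Each vertex is an ancestor of itself, but not a proper one. A graph is **ancestral** if no edge has an arrowhead at an ancestor of its other endpoint.

A path is **m-connecting** given **S** if its colliders are ancestors of elements of **S** and its other interior vertices are outside **S**. If no such path joins two vertices, **S** **separates** them. A **MAG** is an ancestral graph in which each nonadjacent pair is separated by some set. An **inducing path** is one whose interior vertices are all colliders and ancestors of an endpoint.

**Lemma 1** (known results):

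(1) (Richardson and Spirtes 2002.) Join A and B in **O** if no subset of **O** d-separates them in G, with an arrowhead at B if and only if B is not an ancestor of A. The result is a MAG with the same separations and ancestor relations over **O** as G. Every MAG arises in this way, from the DAG in which each bidirected edge is replaced by a latent common parent. No inducing path joins nonadjacent vertices of a MAG.

(2) (Andersson, Madigan and Perlman 1997.) A completed pattern has no semi-directed cycle containing a directed edge, and no unshielded triple A → B − C.

(3) (Tian, Paz and Pearl 1998.) Let **An** be the set of ancestors of A or C in a DAG, excluding A and C. If **S** d-separates A and C, so does every subset of **An** that contains **S** ∩ **An**.

The pattern of an ancestral graph consists of its adjacencies and unshielded colliders. In a MAG, the middle of an unshielded collider is in no set that separates the ends, and the middle of a noncollider is in every such set. So G and its MAG have the same pattern, and by Lemma 1(1) I may work with MAGs in place of explanations.

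Call two distinct vertices **crossed** if each has a spouse that is a proper ancestor of the other. The next lemma is close to observations of Claassen, Mooij and Heskes (2013).

**Lemma 2:** Let U and V be nonadjacent in an ancestral graph.

(1) If no child or spouse of V is an ancestor of U, the parents of V separate U and V.

(2) If U and V are not crossed, the parents of one of them separate them.

(3) If U and V are crossed, neither is an ancestor of the other.

**Proof.** (1) A path from V to U that begins with a parent of V is blocked there. Any other path begins with a child or spouse W, and is directed from W until it reaches U or its first collider. The former is excluded by hypothesis. In the latter case the collider is not an ancestor of a parent of V, because W is not an ancestor of V.

(2) and (3). If U is an ancestor of V, then no child or spouse of V is an ancestor of U. So the pair is not crossed and (1) applies. The same holds with U and V exchanged. If neither is an ancestor of the other and the pair is not crossed, apply (1) to a vertex with no spouse among the ancestors of the other. ∎

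**Lemma 3:** If an ancestral graph M has the same pattern as a DAG D on the same vertices, then some DAG with that pattern contains every directed edge of M.

**Proof.** Use induction on the number of vertices. Among the vertices that have no children in M, let V be the last in a topological order of D. I claim that V is not an end of any unshielded collider.

Suppose that (V,B,A) is one. In M, take a shortest directed path B = B_0 → … → B_k from B to a childless vertex. It has no chords, since M is ancestral. None of its vertices is an ancestor of V or A, since B is not. In particular B_k ≠ V.

Let j be the largest index for which B_j is adjacent to both V and A. Then (V,B_j,A) is an unshielded collider in M, so V → B_j ← A in D. If j < k, one of V and A, say U, is not adjacent to B_{j+1}. Then (U,B_j,B_{j+1}) is an unshielded noncollider, so B_j → B_{j+1} in D. The later triples on the path are also unshielded noncolliders, so the rest of the path is directed in D. In either case B_k is a proper descendant of V in D, contrary to the choice of V. This proves the claim.

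Apply the induction hypothesis with V removed. Then restore V, directing all its edges into it. The result is a DAG, and it contains the directed edges of M because V has no children in M. Unshielded triples with V in the middle are colliders in both graphs. Those with V at an end are noncolliders in both. ∎

**Proof of Theorem 1.** Lemma 3, applied to the MAG of G, gives the first assertion. A directed path in a member is semi-directed in Π*, which gives one direction of the second.

Conversely, take a shortest semi-directed path from X to Y in Π*. A forward or undirected chord would shorten it, and a backward chord would contradict Lemma 1(2). So its consecutive triples are unshielded noncolliders. Some member directs the first edge out of X, and in that member the whole path is directed. ∎

**Lemma 4:** Let M be an ancestral graph with pattern Π. Compute the core **K** of Z from Π, together with any further arrowheads that occur in M. If M is a MAG, or if clause (iii) is omitted, then every vertex of **K** is an ancestor of Z in M.

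**Proof.** By acyclicity it suffices to show that each V in **K** other than Z has a child in **K**. Let (X,V,Y) be a noncollider through which V is held. Then V → X or V → Y in M. Under (i) either will do. Under (ii) the first is excluded.

Under (iii), the arrowhead X o→ W gives W → Y. Suppose that V → Y is not in M. Then V → X, and V is not an ancestor of Y. It follows that neither V nor X is an ancestor of W. Since W is not an ancestor of X, neither W nor Y is an ancestor of V. Hence M contains X ↔ W ↔ V ↔ Y. This is an inducing path between nonadjacent vertices, contrary to Lemma 1(1). ∎

**Proof of Theorem 2.** (a) By Lemma 3, an ancestral graph with pattern Π cannot reverse an edge on which all members agree. So it has every arrowhead of Π*, and Lemma 4 applies.

(b) Fix a member D_0 and a run of the algorithm. Form D from Π* as follows. Direct the undirected edges within **K** as in D_0. Direct every other undirected edge into the endpoint that was deleted first, counting vertices of **K** as never deleted.

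I first show that D is a member. By Lemma 1(2), a directed cycle of D could use only edges that are undirected in Π*. It cannot lie within **K**, and otherwise it has no way to leave its earliest deleted vertex. So D is acyclic. By Lemma 1(2) again, a new unshielded collider X → V ← Y would use two undirected edges of Π*. If V is in **K**, so are X and Y, and the collider is already in D_0. If V was deleted, then X and Y were present at the time, so V was held by (i). Both cases are impossible.

D has the following property.

(†) If (X,V,Y) is an unshielded noncollider with V outside **K** and Y in **K**, then X is outside **K** and V → X in D.

Indeed, (i) and (ii) failed when V was deleted. So X had been deleted earlier, and the edge in Π* is V → X or V − X.

Form M from D by making bidirected every edge that enters **K** from outside. No directed path of M enters **K** from outside, and D is acyclic, so M is ancestral. Each new arrowhead is at some V outside **K**, on an edge to some Y in **K**. By (†), every unshielded noncollider (X,V,Y) keeps its edge V → X. So M has pattern Π, and all ancestors of Z in M lie in **K**.

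It remains to show that M is a MAG. By Lemma 2, it suffices to show that no nonadjacent pair is crossed. Suppose that X and Y are nonadjacent, that X ↔ W and Y ↔ V, and that W and V are proper ancestors of Y and X respectively.

Each bidirected edge has exactly one endpoint in **K**, and points to that endpoint in D. If X and Y were both in **K**, the path from W to Y would enter **K** from outside. If both were outside, D would contain X → W → … → Y → V → … → X. So by symmetry I may assume that X and V are outside **K**, and that Y and W are in **K**.

Let V = V_0 → … → V_r = X be a directed path in M. It lies outside **K**. By downward induction, V_j → W in D for every j. This is true for j = r. If it is true for j+1, then V_j is adjacent to W, since otherwise (†) applied to (V_j,V_{j+1},W) would give V_{j+1} → V_j. Acyclicity then gives V_j → W.

In particular W ← V → Y in D. Since W and Y are both in **K**, (†) shows that they are adjacent. Hence W → Y in D.

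Now V_0 is adjacent to Y and V_r is not. Choose j such that V_j is adjacent to Y and V_{j+1} is not. Then (V_{j+1},V_j,Y) and (V_{j+1},W,Y) are unshielded noncolliders, and W is adjacent to V_j. The edge V_{j+1} → W is directed in Π*, because D directs no undirected edge into **K** from outside. So **K** holds V_j by (iii), and V_j could not have been deleted. This is a contradiction. ∎

**Proof of Theorem 3.** The idea is to represent each clause by a nonadjacent pair that is joined by an inducing path exactly when the clause is false. I may assume that each clause is nonempty and mentions no variable twice. For each assignment α, define a graph M_α as follows.

For each variable v_i there is a **block** of vertices A_i, B_i, C_i, S_i, T_i, with edges

S_i ↔ A_i, S_i ↔ B_i, S_i ↔ C_i, A_i → T_i, B_i → T_i, C_i ↔ T_i.

The block also has S_i → T_i if α makes v_i true, and S_i ↔ T_i otherwise.

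Each clause c, with k literals, has its own vertices X_c, Y_c, L_0,…,L_k, with edges

X_c ↔ L_0, L_k ↔ Y_c, L_k → X_c, and L_j → Y_c for j < k.

If the jth literal of c has variable v_i, add

L_{j−1} ↔ A_i, A_i → Y_c, B_i → Y_c, T_i → Y_c.

If that literal is ¬v_i, also add B_i ↔ L_j. If it is v_i, add T_i ↔ L_j and S_i → Y_c.

Finally, give each vertex V introduced so far, other than the S_i, two new parents V′ and V″ that have no other neighbors. Call these **leaves**.

*Step 1: M_α is ancestral, and its pattern does not depend on α.* Arrange the vertices in four levels: the leaves; the A, B, C, S and L vertices; the T vertices; the X and Y vertices. Every directed edge goes to a higher level. The bidirected edges between different levels are C_i ↔ T_i, L_j ↔ T_i, possibly S_i ↔ T_i, L_0 ↔ X_c and L_k ↔ Y_c. In each case every child of the lower endpoint is childless and differs from the upper endpoint. So M_α is ancestral.

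The only marks that vary are those at S_i on its edge to T_i. Every other neighbor of S_i is adjacent to T_i, so these marks do not affect the status of any unshielded triple. Let Π_φ be the common pattern. It contains S_i → T_i, by the collider (S_i,T_i,T_i′). It has an arrowhead into S_i, by the collider (A_i,S_i,B_i).

*Step 2: every ancestral graph N with pattern Π_φ equals some M_α, except possibly for marks at leaves.* If V has leaves, the collider (V′,V,V″) gives V′ o→ V. For any other neighbor W, the status of the unshielded triple (V′,V,W) then fixes the mark at V on its edge to W.

The vertices A_i, B_i and C_i form unshielded colliders at S_i, which fixes the marks at S_i on those three edges. If S_i is adjacent to Y_c, the noncollider (C_i,S_i,Y_c) forces S_i → Y_c. Only the mark at S_i on its edge to T_i remains, and it is a tail exactly when S_i is an ancestor of T_i.

A leaf is never interior to a path and never has a parent. So N and M_α have the same separations.

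*Step 3: in any such N, only the pairs {X_c,Y_c} are crossed.* No leaf has both a spouse and a child. So each vertex of a crossed pair has a proper ancestor that is not a leaf, and is therefore a T, X or Y vertex. Apart from leaves, the only spouse of X_c is L_0, whose only proper descendant is Y_c. Likewise the only such spouse of Y_c is L_k, whose only proper descendant is X_c. For i ≠ l, no spouse of T_i is a proper ancestor of T_l.

By Lemma 2, M_α is therefore a MAG if and only if each pair X_c, Y_c can be separated.

*Step 4: X_c and Y_c can be separated if and only if α satisfies c.* Suppose the jth literal of c is false. If it is ¬v_i, then M_α contains L_{j−1} ↔ A_i ↔ S_i ↔ B_i ↔ L_j, and S_i → T_i → Y_c. If it is v_i, then M_α contains L_{j−1} ↔ A_i ↔ S_i ↔ T_i ↔ L_j, and S_i → Y_c. So if every literal is false, these segments together with X_c ↔ L_0 and L_k ↔ Y_c form an inducing path. The ends of an inducing path cannot be separated (Richardson and Spirtes 2002, Theorem 4.2).

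Suppose instead that the jth literal, with variable v_i, is true. Let **R** be the set of neighbors of Y_c other than leaves, and suppose that a path P from X_c to Y_c is m-connecting given **R**. Every element of **R** is an ancestor of X_c or Y_c, and hence so is every vertex of P. The interior of P therefore lies among L_0,…,L_k and the blocks of the variables of c.

Elements of **R** on P are colliders, so P begins with X_c ↔ L_0 and ends with L_k ↔ Y_c. The blocks and the L vertices are connected in series. Hence P passes from L_{j−1} to L_j through block i. There are two cases.

- The literal is ¬v_i, so v_i is false. Then S_i is not an ancestor of X_c or Y_c, and is not on P. So P contains A_i → T_i.
- The literal is v_i, so v_i is true. Then P leaves the block at T_i. Since C_i is childless and so not on P, the path reaches T_i along a directed edge from A_i, B_i or S_i.

In either case an element of **R** is a noncollider on P, a contradiction. So **R** separates X_c and Y_c. Steps 1 to 4 and Lemma 1(1) prove (a).

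*Step 5: proof of (b).* By Step 2, explanations with the same assignment have the same separations. If v_i is true, then {A_i,B_i,S_i,T_i′,T_i″} is the set of parents of T_i in M_α, and it separates A_i′ from T_i by Lemma 2(1). If v_i is false, then A_i′ → A_i ↔ S_i ↔ T_i is m-connecting given that set. So different assignments give different separations. ∎

**Proof of Corollary 1.** A MAG over **O** serves as a certificate. Its pattern, its ancestor relations and the absence of inducing paths between nonadjacent vertices can all be checked in polynomial time. This gives membership in NP and coNP.

Hardness in (a) and (c) follows from Theorem 3, by reduction from 3SAT and #3SAT. For (b), add a new literal v_0 to every clause of a 3CNF formula φ. Any assignment with v_0 true supplies an explanation, and S_0 causes T_0 in every explanation if and only if φ is unsatisfiable. If ¬v_0 is added instead, any assignment with v_0 false supplies an explanation, and S_0 causes T_0 in no explanation if and only if φ is unsatisfiable.

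To bound the degree, replace each repeated variable by one copy per occurrence, and tie the copies together by a cycle of implications. This preserves the solutions one for one. Each variable then occurs at most three times and each clause has at most four literals, so the pattern has bounded degree. ∎

**Proof of Theorem 4.** Suppose that conservative PC returns Π on G, with adjacencies H, and let M be the MAG of G. Every edge of M is in H. By Lemma 2(2), any further edge of H joins a pair that is crossed in M. Let M⁺ be M with these further edges added as bidirected edges. By Lemma 2(3), M⁺ is ancestral, and it has the ancestor relations of G over **O**.

Let (A,B,C) be an unshielded triple of H, let **S** be a listed set, and let **An** be as in Lemma 1(3). If B is not in **An**, then **S** ∩ **An** is a listed set that omits B. If B is in **An**, then (**S** ∩ **An**) ∪ {B} is a listed set that contains B. So the triple is marked as a collider exactly when it is a collider in M⁺. (Colombo et al. 2012 obtain a similar guarantee by different tests.) Thus M⁺ has pattern Π.

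Lemma 3, and Lemma 4 without clause (iii), require only an ancestral graph, and so apply to M⁺. If Π = Π_φ, then Steps 2 and 3 above also apply to M⁺. A pair crossed in M is crossed in M⁺, and is therefore nonadjacent in Π_φ. So M⁺ = M, and G is an explanation of Π_φ in the original sense.

Finally, consider the explanations constructed in the proofs of Theorems 1, 2(b) and 3. In each of their MAGs, every nonadjacent pair is separated by neighbors of one of its vertices: a set of parents, or the set **R**. On these graphs the adjacency search removes every spurious edge and every list is nonempty, so conservative PC returns the pattern. ∎
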